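# On the continuation of Fenchel dual solutions in finite dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Boţ and Löhne proved that in finite dimensions Fenchel duality always survives some nonzero linear perturbation. Does a given dual solution survive as well, up to a displacement proportional to the perturbation? For proper convex functions whose sum has a real-valued conjugate, the answer is affirmative. Every dual solution can be continued along an unbounded connected set of perturbations, with a constant independent of the functions, the norm and the dimension. The best constant detects the parity of the dimension. It equals $1$ in every normed space of odd dimension. In Euclidean spaces of even dimension it lies between $1+\sqrt2$ and $5$, and in the Euclidean plane it equals $1+\sqrt2$.

**Keywords** conjugate function · Fenchel duality · dual solution · continuation

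**Mathematics Subject Classification (2020)** 90C25 · 90C31 · 90C46

## 1 Introduction

Let $E$ be a nonzero finite dimensional real normed space and $E^*$ its dual, equipped with the dual norm. The conjugate of $f:E\to\overline{\mathbb R}$ is $f^*(p)=\sup_{x\in E}\{\langle p,x\rangle-f(x)\}$. With two proper convex functions $f,g$ we associate the set

$$\Sigma(f,g)=\{(u,v)\in E^*\times E^*:\ (f+g)^*(u+v)=f^*(u)+g^*(v)\}.$$

The relation $(p-v,v)\in\Sigma(f,g)$ says that $f-\langle p,\cdot\rangle$ and $g$ *satisfy Fenchel duality*, with *dual solution* $v$. Simons [6] calls the pair $f,g$ *totally Fenchel unstable* if this happens for the perturbation $p=0$ and for no other. He exhibited such a pair in $\ell_2$, and Boţ and Löhne [2] showed that none exists in finite dimensions. As they observe, total instability would force $(f+g)^*$ to be real-valued. We therefore consider data $f,g,\bar v$ such that

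$$f,g\text{ are proper and convex},\qquad (f+g)^*\text{ is real-valued},\qquad(-\bar v,\bar v)\in\Sigma(f,g).\tag{1}$$

Two different situations lie behind the theorem of Boţ and Löhne. If the relative interiors of the domains are disjoint, then $\bar v$ itself remains a dual solution along a ray of perturbations [2, Remark 1]. If they meet, then every perturbation has a dual solution, but it can be far from $\bar v$. For example, take $f(x)=\frac12(x_1+\varepsilon x_2)^2$ and $g(x)=\frac12(x_1-\varepsilon x_2)^2$ on $\mathbb R^2$. The perturbation $(0,1)$ moves the dual solution from $0$ to $(-\frac1{2\varepsilon},\frac12)$. This loss of control is known in the theory of risk sharing, where the maps $p\mapsto v$ are 1-Lipschitz in dimension one but no longer form a compact family in higher dimensions (see Carlier, Dana and Galichon [3]). We ask whether one estimate can cover both situations.

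**Problem** *Can $\bar v$ always be continued along some connected set of perturbations $p$, so that its displacement is at most a fixed multiple of $\|p\|$? How does the best constant depend on the space?*

We call a connected set $B\subseteq E^*\times E^*$ a *branch* for the data (1) if

$$(0,0)\in B,\qquad(-\bar v,\bar v)+B\subseteq\Sigma(f,g),\qquad\{u+v:(u,v)\in B\}\text{ is unbounded}.$$

Thus, for $(u,v)\in B$, the perturbation $p=u+v$ has the dual solution $\bar v+v$. We speak of a *$\kappa$-branch* if

$$\|u-v\|\le\kappa\|u+v\|\qquad\text{for all }(u,v)\in B.$$

This condition is symmetric in $f$ and $g$, and it gives $\|v\|\le\frac{1+\kappa}2\|p\|$. A branch is *proportional* if $v$ always lies on the segment $[0,p]$. Such a branch is a $1$-branch for every norm. Let $\kappa(E)$ be the infimum of those $\kappa$ for which all data (1) admit a $\kappa$-branch. The choice $g=0$ shows that $\kappa(E)\ge1$.

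In view of Simons's example one might expect $\kappa(E)$ to grow with the dimension. We show that $\kappa(E)\le10$ for every $E$. For the Euclidean space $\mathbb R^n$ we obtain

$$\kappa(\mathbb R^n)=1\ \ (n\text{ odd}),\qquad1+\sqrt2\le\kappa(\mathbb R^n)\le5\ \ (n\text{ even}),\qquad\kappa(\mathbb R^2)=1+\sqrt2 .$$

Moreover, proportional branches exist for all data (1) exactly when the dimension is odd.

The role of parity has a model in bifurcation theory. Eigenvalues of odd multiplicity produce continua of solutions (Rabinowitz [4]), whereas for even multiplicity this can fail even for gradient operators (Böhme [1], see also Toland [7]). Our proof for odd dimensions is the classical degree argument for tangent vector fields. To our knowledge, the dimension-free bound and the results for even dimensions are new. They use convexity in an essential way (see Remark 1).

## 2 The result

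We identify $E$ and $E^*$ with $\mathbb R^n$. The Euclidean norm is denoted by $|\cdot|$ and the norm of $E^*$ by $\|\cdot\|$. We write $h=(f+g)^*$ and recall that

$$h(u+v)\le f^*(u)+g^*(v)\qquad\text{for all }u,v\in E^*.\tag{2}$$

For $\kappa\ge1$ we consider the closed cones

$$P=\{((1-\lambda)p,\lambda p):p\in E^*,\ 0\le\lambda\le1\},\qquad Q_\kappa=\{(u,v):\|u-v\|\le\kappa\|u+v\|\}.$$

They satisfy $E^*\times\{0\}\subseteq P\subseteq Q_\kappa$.

The following facts are standard consequences of the separation lemma for compact sets and of Zoretti's theorem (see [8]).

**Theorem 1** *Let $M$ be a closed subset of a finite dimensional normed space $X$, let $0\in M$, and suppose that the connected component of $0$ in $M$ is bounded. Then $0$ has a bounded open neighborhood whose boundary misses $M$. If $\dim X=2$, then some Jordan curve in $X\setminus M$ surrounds $0$.*

We first reduce the problem to smooth functions. Call $f:\mathbb R^n\to\mathbb R$ *regular* if it is strongly convex and of class $C^1$, with $f(0)=0$ and $\nabla f(0)=0$. For regular $f,g$ and a closed cone $Q$, put

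$$G(Q)=\{x:(\nabla f(x),\nabla g(x))\in Q\}.$$

We call $Q$ *admissible* if, for all regular $f,g$, the component of $0$ in $G(Q)$ is unbounded.

**Proposition 1** *Let $Q=P$, or $Q=Q_\kappa$ with $\kappa\geq1$. If $Q$ is admissible, then all data (1) have a branch contained in $Q$.*

*Proof* Suppose first that $\operatorname{ri}(\operatorname{dom}f)\cap\operatorname{ri}(\operatorname{dom}g)=\emptyset$. Here we use the argument of a referee of [2], given in Remark 1 of that paper. There are $w\ne0$ and $c\in\mathbb R$ with $\langle w,\cdot\rangle\le c$ on $\operatorname{dom}f$ and $\langle w,\cdot\rangle\ge c$ on $\operatorname{dom}g$. For $t\ge0$,

$$f^*(tw-\bar v)+g^*(\bar v)\le tc+h(0)=h(tw).$$

By (2), the set $\{(tw,0):t\ge0\}$ is a branch.

Now let the relative interiors meet. By [5, Theorem 9.3], passing to the lower semicontinuous hulls of $f$ and $g$ changes none of $f^*,g^*,h$. So we may assume that $f$ and $g$ are lower semicontinuous. Any $\bar x\in\partial h(0)$ minimizes $f+g$, and (1) yields $-\bar v\in\partial f(\bar x)$ and $\bar v\in\partial g(\bar x)$. After a translation and the subtraction of affine functions, we may assume that $\bar x=0$, $\bar v=0$, $f,g\ge0$ and $f(0)=g(0)=0$. The set

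$$M=\{(x,u,v):u\in\partial f(x),\ v\in\partial g(x),\ (u,v)\in Q\}$$

is closed and contains $0$.

Suppose that the component $C$ of $0$ in $M$ is bounded, and choose a neighborhood $O$ as in Theorem 1. The function

$$f_\varepsilon(x)=\min_y\Big\{f(y)+\frac{|x-y|^2}{2\varepsilon}\Big\}+\frac\varepsilon2|x|^2$$

is regular, and $u=\nabla f_\varepsilon(x)$ implies $u-\varepsilon x\in\partial f(x-\varepsilon(u-\varepsilon x))$. Define $g_\varepsilon$ in the same way. Since $Q$ is admissible, the boundary of $O$ contains a point $(x_\varepsilon,\nabla f_\varepsilon(x_\varepsilon),\nabla g_\varepsilon(x_\varepsilon))$ whose last two entries form an element of $Q$. As $\varepsilon\to0$, these points have a cluster point. It belongs to $M$ and to the boundary of $O$, a contradiction.

Thus $C$ is unbounded. For $(x,u,v)\in C$ we have $(u,v)\in\Sigma(f,g)$ and $x\in\partial h(u+v)$. Since $h$ is real-valued, $\partial h$ is bounded on bounded sets. Since $(u,v)\in Q$, a bound on $u+v$ also bounds $u$ and $v$. Hence $u+v$ is unbounded on $C$, and the projection of $C$ onto the last two entries is a branch. □

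The next proposition gives the dimension-free bound. We descend through the level sets of $h$, alternating short radial steps with movements inside a level set. Each such movement repairs the loss caused by the preceding radial step.

**Proposition 2** *The cone $Q_\kappa$ is admissible for every $\kappa>10$. If the norm is Euclidean, then $Q_5$ is admissible.*

*Proof* Let $f,g$ be regular. Then $\nabla(f+g)$ is a homeomorphism of $\mathbb R^n$. The function $h$ is real-valued, has compact sublevel sets, vanishes at $0$ and is positive elsewhere. For $p\ne0$ put

$$K(p)=\{q:h(q)\le h(p)\},\qquad\rho(p)=\max\Big\{\frac{\|a-b\|}{\|p\|}:\ a,b\in K(p),\ a+b=p\Big\}.$$

If $u=\nabla f(x)$, $v=\nabla g(x)$ and $p=u+v$, then (2) and $g^*\ge0=g^*(0)$ give

$$h(u)\le f^*(u)\le f^*(u)+g^*(v)=h(p).$$

Likewise $h(v)\le h(p)$. Hence $\|u-v\|\le\rho(p)\|p\|$, and it suffices to show that the component of $0$ in $\{0\}\cup\{\rho\le\kappa\}$ is unbounded.

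We shall use the following implication for $\eta\ge0$:

$$a,b\in(1+\eta)K(p),\quad a+b=p\quad\Longrightarrow\quad\|a-b\|\le(1+2\eta)\rho(p)\|p\|.\tag{3}$$

It holds because $(a+\eta p)/(1+2\eta)$ and $(b+\eta p)/(1+2\eta)$ belong to $K(p)$ and add up to $p$.

*Radial steps.* Let $1/(1+\eta)\le s\le1$. Then $s^{-1}K(sp)\subseteq(1+\eta)K(p)$, so (3) yields

$$\rho(sp)\le(1+2\eta)\rho(p).\tag{4}$$

*Movements in a level set.* Fix $p\ne0$ and write $K=K(p)$, $\rho=\rho(p)$. Choose $a,b$ attaining the maximum, with $\|a\|\ge\|b\|$. For $0\le t\le1$ let

$$z_t=p-tb=(1-t)p+ta\in K .$$

We have $\|z_t\|\ge\|a\|-(1-t)\|b\|\ge t\|a\|$ and $\|z_t\|\ge\|p\|-t\|a\|$. Since $\|a\|\ge\rho\|p\|/2$, it follows that

$$\|z_t\|\ge\tfrac12\|p\|\qquad\text{and}\qquad\|z_t\|\ge\tfrac12t\rho\|p\|.\tag{5}$$

Let $p_t=\tau_tz_t$, with $\tau_t\ge1$, be the radial projection of $z_t$ onto the boundary of $K$. This is a path starting at $p$, and $K(p_t)=K$. If $p_t=U+V$ with $U,V\in K$, then

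$$p=\Big(\frac U{\tau_t}+\frac t2b\Big)+\Big(\frac V{\tau_t}+\frac t2b\Big),$$

and both summands lie in $(1+t/2)K$. By (3),

$$\rho(p_t)\le\frac{(1+t)\rho\|p\|}{\|z_t\|}.\tag{6}$$

Together with (5) this gives

$$\rho(p_t)\le2\rho+2,\qquad\rho(p_1)\le4.\tag{7}$$

In the Euclidean case we write $z_t=(1-\frac t2)p+\frac t2(a-b)$. Since $\langle p,a-b\rangle=|a|^2-|b|^2\ge0$,

$$|z_t|^2\ge\big((1-\tfrac t2)^2+(\tfrac{t\rho}2)^2\big)|p|^2.$$

As $(1+t)\rho=\rho(1-\frac t2)+3\cdot\frac{t\rho}2$, relation (6) and the Cauchy–Schwarz inequality give

$$\rho(p_t)\le\sqrt{\rho^2+9},\qquad\rho(p_1)\le\frac{4\rho}{\sqrt{1+\rho^2}}.\tag{8}$$

*Iteration.* For a general norm and $\kappa>10$, put $R=(\kappa-2)/2$ and $R'=4$. For the Euclidean norm and $\kappa=5$, put $R=4$ and $R'=16/\sqrt{17}$. In both cases define $\eta>0$ by $1+2\eta=R/R'$.

Let $\rho(p)\le R$. By (7) or (8), the path from $p$ to $p_1$ stays in $\{\rho\le\kappa\}$, and $\rho(p_1)\le R'$. By (4), the segment from $p_1$ to $p'=p_1/(1+\eta)$ stays in $\{\rho\le R\}$. Moreover, $h(p')\le h(p)/(1+\eta)$. Repeating these two steps, we obtain a connected subset of $\{\rho\le\kappa\}$ which contains $p$ and has $0$ in its closure.

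Finally, a point $p$ of maximal norm in $\{h\le c\}$, where $c>0$, satisfies $\rho(p)\le2\le R$. The norms of these points tend to infinity with $c$. □

**Proposition 3** *If $n$ is odd, then $P$ is admissible.*

*Proof* Otherwise, by Theorem 1, there are regular $f,g$ and a bounded open set $O\ni0$ whose boundary misses $G(P)$. On this boundary both denominators in

$$W(x)=\frac{\nabla f(x)}{\langle\nabla f(x),x\rangle}-\frac{\nabla g(x)}{\langle\nabla g(x),x\rangle}$$

are positive. The vector $W(x)$ is orthogonal to $x$, and it is nonzero because $x\notin G(P)$. Hence $\cos(\pi s)x+\sin(\pi s)W(x)$, $0\le s\le1$, is a homotopy without zeros between the identity and its negative on the boundary of $O$. Comparing Brouwer degrees gives $1=(-1)^n$, a contradiction. □

**Proposition 4** *In the Euclidean plane, $Q_{1+\sqrt2}$ is admissible.*

*Proof* Otherwise there are regular $f,g$ and a Jordan curve $\Gamma$ which surrounds $0$ and misses $G(Q_{1+\sqrt2})$. Let $J$ be the rotation through a right angle. For $x\in\Gamma$ put

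$$u=\nabla f(x),\quad v=\nabla g(x),\quad r=\langle u+v,x\rangle,\quad s=|\langle u+v,Jx\rangle|.$$

Since $\langle u,x\rangle,\langle v,x\rangle\ge0$, we have $|\langle u-v,x\rangle|\le r$. If $|\langle u,Jx\rangle|\le r$ or $|\langle v,Jx\rangle|\le r$, then

$$|x|^2|u-v|^2\le r^2+(2r+s)^2\le(1+\sqrt2)^2(r^2+s^2)=(1+\sqrt2)^2|x|^2|u+v|^2,$$

which is excluded on $\Gamma$. Thus $\langle u,Jx\rangle$ and $\langle v,Jx\rangle$ both exceed $r$ in absolute value. They have opposite signs, because $\langle u,v\rangle<0$. As $\Gamma$ is connected, we may assume, after interchanging $f$ and $g$ if necessary, that

$$\langle u,Jx\rangle>\langle u+v,x\rangle\quad\text{and}\quad\langle v,-Jx\rangle>\langle u+v,x\rangle\qquad\text{on }\Gamma.\tag{9}$$

The curves $\Gamma$ and $J\Gamma$ both surround $0$ and reach the same maximal distance from it. So they cannot be nested, and therefore they meet. Choose $x_1,x_2\in\Gamma$ with $x_2=Jx_1$, and let $u_i,v_i$ be the corresponding gradients. Convexity, $f,g\ge0$ and $f(0)=g(0)=0$ give

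$$\langle u_1,x_2-x_1\rangle\le f(x_2)\le\langle u_2,x_2\rangle,\qquad\langle v_2,x_1-x_2\rangle\le g(x_1)\le\langle v_1,x_1\rangle .$$

Adding these inequalities, we get

$$\langle u_1,x_2\rangle+\langle v_2,x_1\rangle\le\langle u_1+v_1,x_1\rangle+\langle u_2+v_2,x_2\rangle .$$

Since $x_2=Jx_1$ and $x_1=-Jx_2$, this contradicts (9). □

It remains to prove the lower bound in even dimensions. In the next three propositions the norm is Euclidean, $n\ge2$, $S$ is the unit sphere of $\mathbb R^n$, and $1<\kappa<1+\sqrt2$. We call a pair of vectors $(a,b)$ *wide* if $|a-b|>\kappa|a+b|$. We shall prescribe wide pairs on a closed hypersurface and then approximate them, up to a positive factor, by the gradients of two convex functions. The hypersurface is described in $\mathbb R\times S$, where the first variable will become a multiple of $\log|x|$.

Let $Z\subseteq\mathbb R\times S$ be compact. A continuous map $a:Z\to\mathbb R^n$ is a *support field* if

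$$\langle a(t,\theta),\theta\rangle\ge\max\{0,\langle a(t,\theta'),\theta\rangle\}\qquad\text{whenever }(t,\theta),(t,\theta')\in Z .$$

Gradients of nonnegative sublinear functions have this property. It is preserved by convex combinations whose weights depend continuously on $t$ alone. A *barrier* in $\mathbb R^n$ consists of

- a continuous function $\chi:\mathbb R\times S\to\mathbb R$ which, for some $T>0$, is positive for $t\le-T$ and negative for $t\ge T$;
- two support fields $a,b$ on $Z=\chi^{-1}(0)$ such that $(a,b)$ is wide at every point.

**Proposition 5** *Let $a$ be a support field on a compact set $Z$ and let $\eta>0$. There are nonnegative sublinear functions $s_t$, $t\in\mathbb R$, vanishing for large $|t|$, such that $(t,x)\mapsto s_t(x)$ is smooth for $x\ne0$ and*

$$|\nabla s_t(\theta)-a(t,\theta)|<\eta\qquad\text{for all }(t,\theta)\in Z.$$

*Proof* Fix $t_0$ such that $Z_0=\{\theta:(t_0,\theta)\in Z\}$ is nonempty, and put

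$$\varphi(x)=\max\Big\{0,\ \max_{\theta'\in Z_0}\big\langle a(t_0,\theta')+\tfrac\eta2\theta',x\big\rangle\Big\}.$$

For $x=\theta\in Z_0$ the inner maximum is positive and is attained only at $\theta'=\theta$. Thus $\varphi$ is differentiable at $\theta$, with gradient $a(t_0,\theta)+\frac\eta2\theta$.

Average $\varphi$ over rotations, using smooth probability densities that concentrate at the identity. This gives nonnegative sublinear functions $\varphi_k\to\varphi$ which are smooth outside $0$. By [5, Theorem 24.5] and compactness, $\nabla\varphi_k\to\nabla\varphi$ uniformly on $Z_0$. So for some $k$ the inequality $|\nabla\varphi_k(\theta)-a(t,\theta)|<\eta$ holds at all points of $Z$ with $t=t_0$, and hence at all points of $Z$ with $t$ near $t_0$. A finite smooth partition of unity in the variable $t$ completes the proof. □

**Proposition 6** *If $n$ is even, then there is a barrier in $\mathbb R^n$.*

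*Proof* We use induction on $n$. Write $x=(x',y,z)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$, and let $e$ and $d$ be the unit vectors of the $y$-axis and the $z$-axis. Put

$$S'=S\cap\{z=0\},\qquad S''=S'\cap\{y=0\},\qquad\sigma=\sigma(\mu)=\max\{-1,\min\{1,3\mu\}\}.$$

*Step 1: a computation in the plane.* For $1/3\le r\le3$, $|\mu|\le1$, $q\ge0$ and $\nu=\mu e-d/r$, consider

$$a=e+\frac dr+\frac q2(1+\sigma)\nu,\qquad b=-e+\frac dr+\frac q2(1-\sigma)\nu.\tag{10}$$

Then

$$a+b=q\mu e+\frac{2-q}rd,\qquad a-b=(2+q\sigma\mu)e-\frac{q\sigma}rd,$$

and in particular $|a-b|\ge2$. We have $|a-b|\ge3|a+b|$, so that the pair is wide, in each of the following cases:

$$q=2,\ |\mu|\le\tfrac13;\qquad q=2,\ r=\tfrac13;\qquad q=0,\ r=3 .$$

The pair is also wide for $q=\sqrt2$ and $|\mu|\ge1/3$. Indeed, for $\mu\ge1/3$ we have $b=-e+d/r$ and

$$a+\sqrt2\,b=\big(1-\sqrt2(1-\mu)\big)e+d/r.$$

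Hence $|a+\sqrt2\,b|\le|b|$, and the claim follows from the identity

$$|a-b|^2-(1+\sqrt2)^2|a+b|^2=(2+2\sqrt2)\big(|b|^2-|a+\sqrt2\,b|^2\big).$$

For $\mu\le-1/3$ the roles of $a$ and $b$ are interchanged.

The expression $|a-b|^2-\kappa^2|a+b|^2$ is quadratic in $q$, with leading coefficient $(\sigma^2-\kappa^2)|\nu|^2<0$. So the values of $q$ giving a wide pair form an interval. Since wideness is an open condition, a partition of unity yields a continuous function $q(r,\mu)\in[0,2]$ for which (10) is always wide, with $q(\frac13,\cdot)=2$ and $q(3,\cdot)=0$.

*Step 2: two caps.* For $0<\varepsilon\le1/4$ put $N(x)=\sqrt{y^2+\varepsilon^2|x'|^2}$. From now on $r=z/N\in[-\infty,\infty]$ and $\mu=y/N$ are functions of $\theta\in S$, the latter being defined for $\theta\ne\pm d$. The vector $\nabla N-\mu e$ is orthogonal to $e$ and $d$ and has length at most $\varepsilon$. Define

$$\chi(t,\theta)=\arctan r-\operatorname{sgn}(t)\max\{|t|-1,0\}.$$

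This function is continuous and has the required signs for $|t|\ge3$. Its zero set consists of the cap $Z^+=\{(1+\arctan r,\theta):z\ge0\}$, the cap $-Z^+$, and the cylinder $[-1,1]\times S'$.

On $Z^+$ we define $a,b$ by (10), now with $\nu=\nabla N-d/r$, as follows.

- For $1/3\le r\le3$ take $q=q(r,\mu)$. The vectors differ from those of Step 1 by at most $2\varepsilon$. We fix $\varepsilon$ so small that the pair remains wide.
- For $3\le r\le\infty$ take $q=0$. The pair is wide, and it equals $(e,-e)$ at $\theta=d$.
- For $r\le1/3$ take $q=2$ and replace $\sigma$ by $3r\sigma$. This gives
$$a=\nabla N+e+3\sigma(r\nabla N-d),\qquad b=\nabla N-e-3\sigma(r\nabla N-d),$$
which we also use for $r=0$. The pair is wide, because $|a+b|^2\le4\mu^2+4\varepsilon^2$ and $|a-b|^2\ge4+36\mu^2$.

These formulas fit together continuously. If $\theta,\theta'$ have the same $r\in(0,\infty)$, then

$$\langle\pm e+d/r,\theta\rangle=N(\theta)\pm y\ge0,\qquad\langle\nu(\theta'),\theta\rangle\le0=\langle\nu(\theta),\theta\rangle .$$

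The coefficients of $\nu$ are nonnegative, so the inequality defining a support field holds at these levels. For $r=0$ it holds because $N\pm y$ is nonnegative and sublinear, and for $r=\infty$ it is trivial.

On $-Z^+$ put $a(t,\theta)=-a(-t,-\theta)$ and $b(t,\theta)=-b(-t,-\theta)$. These are again support fields forming a wide pair. Since $\nabla N$ and $\sigma$ are odd in $\theta$, the values at the ends of the cylinder are

$$a=\nabla N\pm e-3\sigma d,\qquad b=\nabla N\mp e+3\sigma d\qquad\text{for }t=\pm1.\tag{11}$$

*Step 3: the cylinder.* We use the following observation twice. Let $a,b$ and a real function $\psi$ be continuous on a compact set. Suppose that $a,b$ are orthogonal to a unit vector $w$, and that $(a,b)$ is wide where $\psi=0$. Then

$$(a-M\psi w,\ b+M\psi w)\text{ is wide everywhere, for all large }M.\tag{12}$$

Indeed, the sum is unchanged, while the squared length of the difference increases by $4M^2\psi^2$.

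We claim that there are support fields $a_1,b_1$ on $[-1,1]\times S'$, orthogonal to $d$, such that

$$(a_1,b_1)\text{ is wide on }[-1,1]\times S'',\qquad(a_1,b_1)=(\nabla N\pm e,\nabla N\mp e)\ \text{ for }\pm t\ge\tfrac12.\tag{13}$$

For $n=2$ the set $S''$ is empty, and linear interpolation in $t$ suffices.

For $n\ge4$, take a barrier $\chi_0,a_0,b_0$ in $\mathbb R^{n-2}$, with constant $T$. By Proposition 5 we may replace $a_0,b_0$ by support fields on all of $[-T,T]\times S''$, with values in $\mathbb R^{n-2}$, which form a wide pair where $\chi_0=0$. For large $M$, the maps

$$a=a_0-M\chi_0e,\qquad b=b_0+M\chi_0e$$

are support fields, and they form a wide pair everywhere by (12). For large $M$ they also satisfy

$$\pm\langle a-b,e\rangle>\kappa|a+b|\qquad\text{for }t=\pm T.$$

This last condition is convex in $(a,b)$, implies wideness, and holds for $(\pm e,\mp e)$. So linear interpolation on $T\le\pm t\le T+1$ leads through wide pairs of support fields to the constant pairs $(\pm e,\mp e)$.

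Now apply Proposition 5 in $\mathbb R^{n-1}$, with $\eta\le1/4$ so small that wideness is preserved. We get support fields on $[-T-1,T+1]\times S'$ which form a wide pair for $\theta\in S''$. On $T+1\le\pm t\le T+2$, interpolate linearly from their end values to $(\nabla N\pm e,\nabla N\mp e)$. On $S''$ we have $|\nabla N|\le1/4$, so the two fields stay within $1/4$ of $\pm e$ and $\mp e$. There we have $|a-b|\ge\frac32\ge3|a+b|$, and the pair is wide. Rescaling $t$ to $[-\frac12,\frac12]$ and extending constantly in $t$ proves (13).

Finally, put

$$a=a_1-M(t)\sigma d,\qquad b=b_1+M(t)\sigma d\qquad\text{on }[-1,1]\times S',$$

where $M(t)\ge3$ is continuous, $M(\pm1)=3$, and $M(t)$ is large for $|t|\le1/2$. These are support fields because $d$ is orthogonal to $S'$, and they agree with (11) at $t=\pm1$. For $|t|\le1/2$ the pair is wide by (12), since the zero set of $\sigma$ in $S'$ is $S''$. For $|t|\ge1/2$ it is wide because (11) is wide and $M(t)\ge3$. □

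**Proposition 7** *If $n$ is even, then there are strictly convex $C^1$ functions $f,g:\mathbb R^n\to\mathbb R$, satisfying (1) with $\bar v=0$, such that $\{(0,0)\}$ is a connected component of $\Sigma(f,g)\cap Q_\kappa$.*

*Proof* Take a barrier $\chi,a,b$ with zero set $Z$. Apply Proposition 5 to $a$ and $b$, and add $\eta|\cdot|$ to the resulting functions. For small $\eta$ this gives families $s_t,\tilde s_t$ such that $(\nabla s_t(\theta),\nabla\tilde s_t(\theta))$ is wide on $Z$. Enlarge $T$ so that $s_t=\tilde s_t=\eta|\cdot|$ for $|t|\ge T-1$, and redefine both families outside $[-T,T]$ to be $2T$-periodic in $t$.

For $\delta>0$ and $x\ne0$, write $t=\delta^2\log|x|$ and $\theta=x/|x|$, and put

$$f(x)=|x|^\delta s_t(x),\qquad g(x)=|x|^\delta\tilde s_t(x),\qquad f(0)=g(0)=0 .$$

By periodicity, the following expansions as $\delta\to0$ are uniform in $x\ne0$:

$$|x|^{-\delta}\nabla f(x)=\nabla s_t+O(\delta),\tag{14}$$

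$$|x|^{1-\delta}\nabla^2f(x)=\nabla^2s_t+\delta\big(\theta\nabla s_t^{\mathsf T}+\nabla s_t\,\theta^{\mathsf T}+s_t\cdot(I-2\theta\theta^{\mathsf T})\big)+O(\delta^2).$$

Here $s_t$ and its derivatives are evaluated at $\theta$. We have $\langle\nabla s_t,\theta\rangle=s_t\ge\eta$ and $\nabla^2s_t\succeq\eta(I-\theta\theta^{\mathsf T})$. Hence, at a vector $\lambda\theta+\zeta$ with $\zeta\perp\theta$, the quadratic form of $|x|^{1-\delta}\nabla^2f(x)$ is at least

$$\eta|\zeta|^2+\delta\eta\lambda^2-C\delta|\lambda||\zeta|-C\delta^2(\lambda^2+|\zeta|^2),$$

with $C$ independent of $x$ and $\delta$. This is positive definite for small $\delta$. By (14), $f$ is of class $C^1$ and $\nabla f(0)=0$. Thus $f$ is strictly convex, and so is $g$.

By (14) and its analogue for $g$, we can also take $\delta$ so small that

$$(\nabla f(x),\nabla g(x))\text{ is wide whenever }(t+2kT,\theta)\in Z\text{ for some }k\in\mathbb Z.\tag{15}$$

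Since $f+g$ is strictly convex and at least $2\eta|\cdot|^{1+\delta}$, its conjugate $h$ is real-valued and of class $C^1$. Clearly $(0,0)\in\Sigma(f,g)$. Every $(u,v)\in\Sigma(f,g)$ equals $(\nabla f(x),\nabla g(x))$ for $x=\nabla h(u+v)$.

Suppose that a connected subset of $\Sigma(f,g)\cap Q_\kappa$ contains $(0,0)$ and another point. Its image $X$ under $(u,v)\mapsto\nabla h(u+v)$ is connected and contains $0$ and some $x_0\ne0$. For a large integer $k$, the continuous function

$$x\mapsto\chi\big(\delta^2\log|x|+2kT,\ x/|x|\big)$$

is negative at $x_0$ and positive in a punctured neighborhood of $0$. So it vanishes somewhere on $X\setminus\{0\}$. By (15), the corresponding pair lies outside $Q_\kappa$, a contradiction. □

We can now answer the problem posed in the introduction.

**Theorem 2** *Let $E$ be a real normed space of finite dimension $n\ge1$.*

*(a) We have $\kappa(E)\le10$. If $E$ is Euclidean, then $\kappa(E)\le5$.*

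*(b) All data (1) admit a proportional branch if and only if $n$ is odd. In this case $\kappa(E)=1$.*

*(c) If $E$ is Euclidean and $n$ is even, then $\kappa(E)\ge1+\sqrt2$, with equality for $n=2$.*

*Proof* Part (a) follows from Propositions 1 and 2. For odd $n$, Propositions 1 and 3 give proportional branches, and these are $1$-branches.

For even $n$ and $1<\kappa<1+\sqrt2$, Proposition 7 gives data with no $\kappa$-branch for the Euclidean norm. This proves the inequality in (c). These data have no proportional branch either, and proportionality does not depend on the norm, which completes (b). The equality in (c) follows from Propositions 1 and 4. □

**Remark 1** Monotonicity of the gradients alone gives no bound in even dimensions. Let $J$ be an orthogonal skew-symmetric matrix and $M>0$. The maps $u(x)=\frac12x+MJx$ and $v(x)=\frac12x-MJx$ are strongly monotone and vanish at $0$, yet $|u(x)-v(x)|=2M|u(x)+v(x)|$ for all $x$.

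**Remark 2** The constants $10$ and $5$ are not claimed to be optimal. We do not know whether $\kappa(\mathbb R^n)=1+\sqrt2$ also holds for even $n\ge4$.
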